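# Necessary and Sufficient Resolution and State Dimension for Universal Reservoir Computing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reservoir is universal if every target system can be approximated uniformly by changing the readout alone. Sugiura, Ariizumi, Asai, and Azuma proved that a bounded reservoir is universal exactly when it has the neighborhood separation property. Their criterion does not give the size of the error when it fails, and it leaves open whether any state-space system satisfies it. We answer both questions. First, we replace the criterion with an exact error formula, valid for bounded and unbounded reservoirs. Second, we prove that a universal state-space system exists if and only if the state dimension is at least three. Our three-dimensional system has a discontinuous vector field, but its solutions are unique and smooth, and it forgets past inputs exponentially fast. In dimension two, bounded reservoirs with continuous trajectories cannot even approach universality. Finally, for scalar inputs, we determine the optimal long-run resolution of continuous reservoirs with a given number of outputs.

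**Keywords:** reservoir computing; universal approximation; state-space system; neighborhood separation property

**MSC:** 41A65; 93B15; 34A36

## 1. Introduction

In reservoir computing (RC), an input signal drives a fixed dynamical system, the reservoir, and a trained static map, the readout, converts its state into the output [1,2]. Since the reservoir is never adjusted, it can be a physical device [3].

Most approximation theorems for RC let the reservoir depend on the target or on the required precision [4–6]. Even the recent theorem for a single optical device [7] accesses more modes as the precision increases. A stronger demand is that one reservoir, with a fixed finite number of outputs, serve every target and every precision. We call such a reservoir universal.

Sugiura et al. showed that the neighborhood separation property (NSP) is sufficient for universality [8], and they obtained a universal reservoir with one output from a space-filling curve [9]. In [10], they proved that universality, the NSP, and the existence of a uniformly continuous inverse are equivalent for bounded reservoirs. They deduced that a universal reservoir has dense discontinuities, and they interpreted this as a need for chaos. Roig et al. [11] carried the equivalence over to discrete time and studied a finite-resolution index numerically.

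Two questions remain. The first, raised at the end of [10], is what can be guaranteed when the resolution of a reservoir is finite. The second is whether a state-space system can satisfy the equivalent conditions at all. The example in [9] is an abstract functional, and nothing in its construction makes its output move continuously in time. Our results are as follows.

- The least error with continuous readouts equals half of the largest variation of the target over pairs of inputs that the reservoir fails to separate (Theorem 1). The main theorem of [10] is the case of a bounded reservoir and zero error.
- A well-posed differential equation in $\mathbb R^3$ satisfies the conditions of [10] (Theorem 2). No system with continuous trajectories in $\mathbb R$ or $\mathbb R^2$ does, and the bounded ones obey a uniform positive lower bound on the error (Theorem 3).
- Reservoirs that depend continuously on the input obey explicit lower bounds (Theorem 4). A local bound contains the dense-discontinuity theorem of [10]. A global bound is sharp for scalar inputs, where delay lines approach it.

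Theorems 2 and 3 are the main contribution. Several ingredients are classical. Theorem 1 adapts the formula for the distance to a subalgebra of continuous functions, which goes back to Mazur and Pełczyński (see [12]). Carrying a symbolic machine on a three-dimensional flow is an idea found in [13]. Our embedding step follows the general-position proofs of the Menger–Nöbeling theorem [14] and of its linear analogues [15]. The planar obstruction uses Moore's triod theorem [16] and an edge count familiar from nonplanar automata [17,18]. The use of the Borsuk–Ulam theorem for lower bounds is standard in the theory of widths [19].

As in [10], inputs and states are free of noise. Our universal system is a mathematical construction, and we make no claim that it is robust or can be built.

Section 2 fixes the setting. Section 3 proves the error formula, Section 4 determines the state dimension, and Section 5 treats continuous reservoirs. Table 1 lists the recurring notation.

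**Table 1.** Recurring notation.

| Symbol | Meaning |
|---|---|
| $A$, $D$, $K$ | Set of input values, its diameter, and the Lipschitz bound on inputs |
| $V$, $V^{\rm res}$ | Inputs of infinite length and of finite length |
| $\lambda(v)$ | Length of the input $v$ |
| $u_t$ | History of the signal $u$ up to time $t$ |
| $\mathcal F^*$, $\mathcal F^*_0$ | All targets, and those constant on inputs of length zero |
| $I(f)$ | Pairs of inputs that $f$ fails to separate |
| $\rho(f)$, $\rho_\infty(f)$ | Resolution and long-run resolution of $f$ |

## 2. Preliminary

We adopt the setting of [10]. Let $A\subset\mathbb R^n$ be compact and convex with diameter $D>0$, and let $K>0$. Let $V$ be the set of $K$-Lipschitz maps $(-\infty,0]\to A$, and let $V^{\rm res}$ consist of their restrictions to the intervals $[-t,0]$, $0\le t<\infty$. The length of the domain of $v$ is denoted by $\lambda(v)\in[0,\infty]$.

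Fix a non-increasing function $w:\mathbb R_+\to(0,1]$ tending to zero, and a bounded, continuous, strictly increasing function $\theta:\mathbb R_+\to\mathbb R_+$ with limit $\theta(\infty)$. For $v_1,v_2\in V^{\rm res}\cup V$, put
$$
d(v_1,v_2)=\sup_{s} w(s)\|v_1(-s)-v_2(-s)\|+|\theta(\lambda(v_1))-\theta(\lambda(v_2))|, \tag{1}
$$
where $-s$ ranges over the common domain. We assume throughout that $d$ satisfies the triangle inequality. Suitable pairs $(w,\theta)$ are given in [8].

**Proposition 1** ([8]; see also [10], Proposition 1)**.** *The metric space $(V^{\rm res}\cup V,d)$ is compact, and $V^{\rm res}$ is dense in it.*

A *reservoir* is any map $f:V^{\rm res}\to\mathbb R^m$. The set $\mathcal F^*$ of *targets* consists of the uniformly continuous maps $V^{\rm res}\to\mathbb R$. We identify each target with its continuous extension to $V^{\rm res}\cup V$.

**Definition 1.** *A reservoir $f$ is universal in a set of targets if, for each $f^*$ in the set and each $\varepsilon>0$, some polynomial $p$ satisfies $\sup_{V^{\rm res}}|f^*-p\circ f|<\varepsilon$.*

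More generally, let $X$ be a dense subset of a compact metric space $(\overline X,d)$, and let $f:X\to\mathbb R^m$. For $x\in\overline X$, write $N_\delta(x)=\{x'\in X\mid d(x,x')<\delta\}$.

**Definition 2.** *A pair $(x_1,x_2)\in\overline X\times\overline X$ is inseparable if*
$$
\overline{f(N_\delta(x_1))}\cap\overline{f(N_\delta(x_2))}\ne\emptyset\quad\text{for all }\delta>0. \tag{2}
$$
*The set of inseparable pairs is $I(f)$. The resolution of $f$ is $\rho(f)=\max_{I(f)}d$.*

The maximum exists because $I(f)$ is closed and contains the diagonal. For $X=V^{\rm res}$, we also define the *long-run resolution* $\rho_\infty(f)$ as the maximum of $d$ on $I(f)\cap(V\times V)$. The two conditions of [8–10] read as follows.

**Condition 1** (NSP)**.** $\rho(f)=0$.

**Condition 2.** *The map $f$ is injective, and its inverse is uniformly continuous on $f(X)$.*

Theorems 1 and 2 of [10] state that, for bounded $f$, each condition is equivalent to universality in the set of all uniformly continuous targets.

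We next specify how a differential equation defines a reservoir. Let $U$ be the set of $K$-Lipschitz maps $u:\mathbb R_+\to A$, and set $u_t(\tau)=u(t+\tau)$ for $\tau\in[-t,0]$. Every member of $V^{\rm res}$ has the form $u_t$. Consider
$$
\dot x(t)=\phi(x(t),u(t)),\qquad x(t)\in\mathbb R^m. \tag{3}
$$
Solutions are understood in the sense of Carathéodory: they are absolutely continuous and satisfy (3) almost everywhere. We call (3) *well posed* if it has exactly one solution on every interval $[0,T]$, for every initial state and every continuous $A$-valued input. Given an initialization $\xi:A\to\mathbb R^m$, a well-posed system defines the reservoir
$$
f(u_t)=x(t),\qquad x(0)=\xi(u(0)). \tag{4}
$$
This reservoir has *continuous trajectories*, meaning that $t\mapsto f(u_t)$ is continuous for each $u\in U$.

In [10], the initial state is a constant. All inputs of length zero then have the same output, so only targets that are constant on those inputs can be approximated. Let $\mathcal F_0^*$ be the set of these targets. The restriction disappears after any positive washout time $t_0$, because $f^*\cdot\min\{1,\lambda/t_0\}$ belongs to $\mathcal F_0^*$ and equals $f^*$ where $\lambda\ge t_0$. We treat both constant and input-dependent initial states.

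## 3. Necessary and Sufficient Condition for a Given Precision

For a uniformly continuous $f^*:X\to\mathbb R$, define
$$
E(f,f^*)=\inf_{p\in C(\mathbb R^m)}\ \sup_{x\in X}|f^*(x)-p\circ f(x)|. \tag{5}
$$
The result of this section computes this number.

**Theorem 1.** *Let $X$ be dense in a compact metric space $\overline X$, and let $f:X\to\mathbb R^m$ be any map. Every uniformly continuous $f^*:X\to\mathbb R$ satisfies*
$$
E(f,f^*)=\frac12\max_{(x_1,x_2)\in I(f)}|f^*(x_1)-f^*(x_2)|. \tag{6}
$$
*For each $r\ge0$, the following are equivalent:*

*(i) $E(f,f^*)\le r/2$ for every $1$-Lipschitz $f^*$.*

*(ii) $\rho(f)\le r$.*

*If $f$ is bounded, then the infimum in (5) may be taken over polynomials, and (i) and (ii) are also equivalent to:*

*(iii) For each $\varepsilon>0$, there is $\eta>0$ such that $\|f(x_1)-f(x_2)\|\le\eta$ implies $d(x_1,x_2)\le r+\varepsilon$.*

For $r=0$, statements (ii) and (iii) are Conditions 1 and 2. Together with (6), this recovers Theorems 1 and 2 of [10].

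Formula (6) also shows that the NSP characterizes universality with continuous readouts without any boundedness assumption. Polynomials do not suffice in that generality. For example, $f(x)=1/x$ on $X=(0,1]$ satisfies both conditions, but $p\circ f$ is unbounded for every nonconstant polynomial $p$.

For $y\in\mathbb R^m$, let $\Gamma_y$ be the compact set of all $x\in\overline X$ such that $(x,y)$ lies in the closure of the graph of $f$.

**Lemma 1.** *The set $I(f)$ is the closure of $\bigcup_y\Gamma_y\times\Gamma_y$. If $f$ is bounded, this union is already closed.*

**Proof of Lemma 1.** If $x_1,x_2\in\Gamma_y$, then $y$ belongs to the intersection in (2) for every $\delta$. Conversely, suppose that $y$ belongs to this intersection for a given $\delta$. For $i=1,2$, take a sequence in $N_\delta(x_i)$ whose images tend to $y$. A subsequence converges to a point of $\Gamma_y$ within distance $\delta$ of $x_i$. Letting $\delta\to0$ proves the first claim.

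If $f$ is bounded, the union is a projection of the compact set $\{(x_1,x_2,y)\mid x_1,x_2\in\Gamma_y\}$. $\square$

**Proof of Theorem 1.** Let $M$ be the right-hand side of (6).

*Proof of $E\ge M$:* Suppose that a continuous $p$ has uniform error at most $\varepsilon$. Taking limits gives $|f^*(x)-p(y)|\le\varepsilon$ for $x\in\Gamma_y$. Hence $|f^*(x_1)-f^*(x_2)|\le2\varepsilon$ on each $\Gamma_y\times\Gamma_y$, and therefore on $I(f)$ by Lemma 1.

*Proof of $E\le M$:* Fix $\varepsilon>0$. Let $c_y$ be the average of the maximum and minimum of $f^*$ on $\Gamma_y$, with $c_y=0$ if $\Gamma_y$ is empty. Then $|f^*-c_y|\le M$ on $\Gamma_y$. Each $y$ has an open neighborhood $O_y$ such that
$$
f(x)\in O_y\ \Longrightarrow\ |f^*(x)-c_y|<M+\varepsilon. \tag{7}
$$
Otherwise, there would be points violating this inequality whose images tend to $y$, and they would accumulate at a point of $\Gamma_y$.

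Take a locally finite continuous partition of unity $(\psi_y)$ subordinate to $(O_y)$, and put $p=\sum_yc_y\psi_y$. The value $p(f(x))$ is a convex combination of numbers $c_y$ to which (7) applies. Thus the error is at most $M+\varepsilon$.

*Proof of (i) $\Leftrightarrow$ (ii):* By (6), every $1$-Lipschitz target has error at most $\rho(f)/2$. Equality holds for $f^*=d(x_1,\cdot)$, where $(x_1,x_2)\in I(f)$ attains $\rho(f)$.

Now let $f$ be bounded. By the Weierstrass theorem, each continuous readout is a uniform limit of polynomials on $\overline{f(X)}$.

*Proof of (ii) $\Leftrightarrow$ (iii):* If (iii) fails for some $\varepsilon$, there are pairs at distance greater than $r+\varepsilon$ whose output differences tend to zero. A subsequence converges to a pair in some $\Gamma_y\times\Gamma_y$, so $\rho(f)\ge r+\varepsilon$.

Conversely, assume (iii) and let $(x_1,x_2)\in I(f)$. For all $\delta,\eta>0$, the sets $N_\delta(x_1)$ and $N_\delta(x_2)$ contain points whose outputs are within $\eta$. Therefore $d(x_1,x_2)\le r+\varepsilon+2\delta$ for all $\varepsilon,\delta>0$. $\square$

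Theorem 1 can be applied to $X=\{v\in V^{\rm res}\mid\lambda(v)\ge t_0\}$, which contains $N_\delta(v)$ for $v\in V$ and small $\delta$. This explains the meaning of $\rho_\infty$: some $1$-Lipschitz target has error at least $\rho_\infty(f)/2$, however long the washout is.

## 4. Necessary and Sufficient State Dimension for Universality

We now decide when a state-space system can satisfy the conditions above. Section 4.1 proves the existence result, and Section 4.2 proves the obstruction.

**Theorem 2.** *For each $m\ge3$, there are a bounded Borel map $\phi:\mathbb R^m\times A\to\mathbb R^m$ and a map $\xi:A\to\mathbb R^m$ with the following properties.*

*(a) System (3) is well posed, and all its solutions are of class $C^\infty$.*

*(b) The reservoir (4) is bounded and universal in $\mathcal F^*$. If any one point of $\xi(A)$ is used as a constant initial state, the resulting reservoir is universal in $\mathcal F_0^*$.*

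*(c) If two solutions $x,x'$ start in $\xi(A)$ at time $0$ and their inputs agree on $[t_0,t]$, then $\|x(t)-x'(t)\|\le4\cdot2^{-(t-t_0)}$.*

**Theorem 3.** *Let $m\le2$, and let $f:V^{\rm res}\to\mathbb R^m$ have continuous trajectories.*

*(a) There are two distinct inputs of positive length with the same output.*

*(b) If $f$ is bounded, then $\rho_\infty(f)\ge\kappa D\,w(D/K)$, where $\kappa>0$ is an absolute constant.*

Targets in $\mathcal F_0^*$ distinguish any two inputs of positive length. The two theorems therefore give the following.

**Corollary 1.** *A well-posed system of dimension $m$ that is universal in $\mathcal F^*$ for some initialization exists if and only if $m\ge3$. The same holds for constant initial states and $\mathcal F_0^*$.*

In particular, the one-output reservoir of [9] cannot have continuous trajectories. Theorem 2(c) shows that universality does not require differences between inputs to grow, or even to persist, over time.

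### 4.1. Construction in Dimension Three

The system consists of a clock and infinitely many shift registers. Register $k$ stores the last $k$ time units of the input with precision $2^{-k}$. One coordinate carries the clock, and the other two carry all the registers.

Put $h_k=2^{-k}$ and $L_k=k2^k$ for $k\ge1$. Choose a Borel map $q_k:A\to A$ with finite range $Q_k$ and $\|q_k(a)-a\|\le h_k$. Fix $b\in\mathbb R^n$ with $\|b\|>D$, so that $A+b$ is disjoint from $A$.

The *letters* of register $k$ are the points of $Q_k\cup(Q_k+b)$, and those in $Q_k+b$ are called *blank*. A *word* is a string of $L_k$ letters. A *successor* of a word is obtained by deleting its oldest letter and appending any letter.

Take a Euclidean space with one standard basis vector $e_k(\sigma,j)$ for each word $\sigma$ and each parity of the integer $j$. Fix an increasing $C^\infty$ bijection $\chi$ of $[0,1]$ whose derivatives of all orders vanish at $0$ and $1$. When $\sigma'$ is a successor of $\sigma$, the passage between them is represented by
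$$
g_k=\bigl(1-\chi(s/h_k-j)\bigr)e_k(\sigma,j)+\chi(s/h_k-j)\,e_k(\sigma',j+1),\qquad jh_k\le s\le(j+1)h_k. \tag{8}
$$
This formula is unchanged when $(s,j)$ is replaced with $(s+1,j+2^k)$. We may therefore regard the *phase* $s$ as a point of $\mathbb T=\mathbb R/\mathbb Z$.

Let $\Omega$ be the set of sequences $\omega=(s,g_1,g_2,\dots)$ in which each $g_k$ has the form (8). Let $\Omega_k$ be the set of their truncations $(s,g_1,\dots,g_k)$. Then $\Omega_k$ is a finite union of smooth arcs $s\mapsto(s,\gamma(s))$, each lying over an interval $[jh_k,(j+1)h_k]$. Every word has a successor and is a successor, so any two points of $\Omega_k$ with the same phase lie on arcs over a common interval. The space $\Omega$ is compact and metrizable in the product topology.

**Lemma 2.** *There are linear maps $B_k$, acting on $(g_1,\dots,g_k)$ with values in $\mathbb R^2$, such that:*

*(a) On each arc of $\Omega_k$, the function $B_k\gamma(s)$ and its derivatives up to order $k$ have norm at most $2^{-k-1}$.*

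*(b) The map*
$$
F(\omega)=(s,z(\omega)),\qquad z(\omega)=\sum_{k\ge1}B_k(g_1,\dots,g_k), \tag{9}
$$
*is a homeomorphism of $\Omega$ onto a compact subset of $\mathbb T\times\{\|z\|\le1/2\}$.*

**Proof of Lemma 2.** Fix $k$, and let $N$ be the dimension of the space containing $g=(g_1,\dots,g_k)$. Call a $2\times N$ matrix $C$ *good* if $(s,g)\mapsto(s,Cg)$ is injective on $\Omega_k$.

Almost every matrix is good. To see this, take two arcs $\gamma,\gamma'$ over the same interval and put $\Delta=\gamma-\gamma'$. If $C\Delta(s)=0$ and $\Delta_i(s)\ne0$, then column $i$ of $C$ is a smooth function of $s$ and the other columns. Such matrices form a smooth image of a set with $2N-1$ parameters, so they have measure zero in $\mathbb R^{2N}$. There are only finitely many choices of $\gamma$, $\gamma'$, and $i$.

Starting from $C_0=0$, we choose good matrices $C_k$ inductively and set $B_k=C_k-C_{k-1}$, where $C_{k-1}$ is padded with zero columns. Once $C_k$ is chosen, compactness gives $\eta_k>0$ such that
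$$
\|C_k(g-g')\|\ge\eta_k\quad\text{if }(s,g),(s,g')\in\Omega_k\text{ and }\|g-g'\|\ge1/k. \tag{10}
$$
Good matrices are dense. At step $l$, we can therefore make $B_l$ so small that (a) holds and $\|B_lg\|\le2^{-l-1}\eta_k$ on $\Omega_l$ for all $k<l$.

The series (9) converges uniformly, so $F$ is continuous and $\|z\|\le1/2$. Let $\omega\ne\omega'$ have the same phase. Their truncations satisfy the hypothesis of (10) for large $k$, and then
$$
\|z(\omega)-z(\omega')\|\ge\eta_k-2\sum_{l>k}2^{-l-1}\eta_k\ge\eta_k/2>0.
$$
Thus $F$ is a continuous injection of a compact space, which proves (b). $\square$

To define the vector field, we describe what a point of $\Omega$ remembers. Choose a real representative $s$ of its phase. If $s\in(jh_k,(j+1)h_k]$, then $g_k$ determines the word $\sigma'$ in (8), as its only positive coordinate with the parity of $j+1$. Attach the letters of $\sigma'$, from newest to oldest, to the times $jh_k,(j-1)h_k,\dots$. These times include all multiples of $h_k$ in $(s-1,s)$.

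For a dyadic rational $\tau\in(s-1,s)$, let $k(\tau)$ be the least $k\ge1$ with $\tau\in h_k\mathbb Z$. The *record* $\mu(\tau)\in\mathbb R^n$ is the letter that register $k(\tau)$ attaches to $\tau$. The one-sided limits $\mu(\cdot+)$ and $\mu(\cdot-)$ are taken along dyadic rationals.

Call $\omega$ *consistent* if the following holds for each $k$ with $s\notin h_k\mathbb Z$, where $\tau$ is the largest multiple of $h_k$ below $s$:
$$
\mu(\tau+)\text{ exists and lies in }A,\text{ and register }k\text{ attaches }q_k(\mu(\tau+))\text{ to }\tau. \tag{11}
$$

Let $W(\omega)=\sum_kB_k(\dot g_1,\dots,\dot g_k)$, where $\dot g_k$ is the $s$-derivative of (8). This derivative is determined by $\omega$. It vanishes when $s\in h_k\mathbb Z$, and otherwise $g_k$ determines both words. Lemma 2(a) gives $\|W\|\le1/2$. On $\mathbb T\times\mathbb R^2$, define
$$
\phi(y,a)=\begin{cases}
(1,W(\omega))&\text{if }y=F(\omega),\ \omega\text{ is consistent, and }\mu(s-)=a,\\
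(1,(1,0))&\text{for all other }a,\text{ if }y=F(\omega)\text{ and }\omega\text{ is consistent},\\
0&\text{for all other }y.
\end{cases} \tag{12}
$$
The second line includes the case in which $\mu(s-)$ does not exist. The letters are Borel functions of $\omega$, the limits run over countable sets, and $F^{-1}$ is continuous. Hence $\phi$ is Borel and bounded.

**Lemma 3.** *For the vector field (12), every continuous input $u$ and every initial state give exactly one solution on each $[0,T]$, and this solution is $C^\infty$. If the initial state is $F(\omega_0)$, where $\omega_0$ is consistent with phase $s_0$, then the solution is $F(\omega(t))$ for the following path. Its phase is $s_0+t$, and register $k$ appends the letter $q_k(u(\tau-s_0))$ during $[\tau,\tau+h_k]$, for each multiple $\tau\ge s_0$ of $h_k$. All other solutions are constant.*

**Proof of Lemma 3.** *Paths in $\Omega$:* Call a continuous path in $\Omega$ a *run* if its phase has a non-decreasing continuous real lift $s(t)$. While $s(t)$ stays in $(jh_k,(j+1)h_k)$, the vector $g_k$ has exactly two positive coordinates. By continuity, the pair $(\sigma,\sigma')$ is constant there. While $s(t)=jh_k$, the vector $g_k$ is a constant basis vector. Continuity also forces the second word of one interval to be the first word of the next.

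Consequently, a letter attached to a given time never changes along a run while it is stored. The records along the run thus combine into one function $\mu$. If $s(t)=s_0+t$, then each $g_k(t)$ is $C^\infty$, because $\chi$ is flat at its endpoints. By Lemma 2(a), $z(\omega(t))$ is then $C^\infty$ with derivative $W(\omega(t))$.

*Existence:* Constant solutions exist wherever the third line of (12) applies. Along the run described in the lemma, we have $\mu(\tau)=q_{k(\tau)}(u(\tau-s_0))$ for dyadic $\tau\ge s_0$. A bounded interval contains only finitely many $\tau$ with $k(\tau)$ below a given bound. Since $u$ is continuous, it follows that
$$
\mu(s+)=u(s-s_0)\quad(s\ge s_0),\qquad \mu(s-)=u(s-s_0)\quad(s>s_0).
$$
Thus (11) holds whenever its time $\tau$ is at least $s_0$. If $\tau<s_0$, then (11) is inherited from $\omega_0$. The first line of (12) therefore applies for all $t>0$, and $F(\omega(t))$ is a solution.

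*Uniqueness:* Let $y$ be a solution on $[0,T]$. We use the following observation twice.

> Suppose that $\phi$ vanishes on $S\times A$ and that $y^{-1}(S)$ is nonempty and relatively open in $[0,T]$. Then $y$ is constant.

Indeed, $y$ is constant on each component of $y^{-1}(S)$. By continuity, such a component is also closed, so it equals $[0,T]$.

First let $S$ be the complement of $F(\Omega)$. Either $y$ is a constant in $S$, or $y(t)=F(\omega(t))$ for a continuous path $\omega$. In the latter case, the phase has derivative $0$ or $1$ almost everywhere, so $\omega$ is a run.

Next let $S$ be the image of the inconsistent points. Suppose that (11) fails for register $k$ at some time. At nearby times, the phase remains in $(\tau,\tau+h_k)$. The letter attached to $\tau$ and the record immediately to the right of $\tau$ are unchanged, so (11) still fails. Hence $y^{-1}(S)$ is open. Either $y$ is a constant in $S$, or $\omega(t)$ is consistent for all $t$. The initial state decides which of these cases occurs.

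In the consistent case, $s(t)=s_0+t$, and therefore $\|\dot z\|\le1/2$. The second line of (12) demands $\|\dot z\|=1$, so it applies only on a null set of times. Thus
$$
\mu(s-)=u(s-s_0)\quad\text{for almost every }s\in[s_0,s_0+T]. \tag{13}
$$
Let $\tau\in[s_0,s_0+T)$ be a multiple of $h_k$. Consistency just after $\tau$ shows that $\mu(\tau+)$ exists and that the appended letter is $q_k(\mu(\tau+))$. Letting $s\downarrow\tau$ through values satisfying (13) gives $\mu(\tau+)=u(\tau-s_0)$. The run is therefore the one described in the lemma. $\square$

**Proof of Theorem 2.** It suffices to treat $m=3$, since further coordinates can be held constant.

*Proof of (a):* The map
$$
\iota(s,z)=\bigl((2+z_1)\cos2\pi s,\ (2+z_1)\sin2\pi s,\ z_2\bigr)
$$
is a diffeomorphism of $\mathbb T\times\{\|z\|<1\}$ onto an open subset of $\mathbb R^3$. It preserves distances between points of equal phase. Transport (12) by $\iota$ and extend it by zero. By the observation in the proof of Lemma 3, every nonconstant solution stays in the compact set $\iota(F(\Omega))$. Lemma 3 now gives (a).

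*Proof of (b):* For $a\in A$, take the point of $\Omega$ with phase $0$ in which register $k$ holds $L_k$ copies of the blank letter $q_k(a)+b$. It is consistent, because $0$ is a multiple of every $h_k$. Let $\xi(a)$ be its image under $\iota\circ F$. Both reservoirs in (b) take values in $\iota(F(\Omega))$, so they are bounded.

Fix $k$ and write $h=h_k$. Start from $\xi(a)$ with input $u\in U$. At time $jh$, the word of register $k$ has $\ell=\min\{j,L_k\}$ nonblank letters. From newest to oldest, they are
$$
q_k\bigl(u((j-i)h)\bigr),\qquad i=1,\dots,\ell.
$$

Suppose that $g_k(t)$ has a positive coordinate at the word $\sigma$. Then $\sigma$ is the word at a time $jh$ with $|t-jh|<h$, and hence $|\min\{t,k\}-\ell h|\le h$. If $\ell\ge1$ and $0\le\tau\le\min\{t,k\}$, choose $i\in\{1,\dots,\ell\}$, depending only on $\tau$ and $\ell$, with $|\tau-ih|\le h$. Then $u_t(-\tau)$ is within $(2K+1)h$ of the $i$th newest letter of $\sigma$.

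Now suppose that two inputs $u_t$ and $u'_{t'}$ give a positive coordinate at the same word. Then
$$
|\min\{t,k\}-\min\{t',k\}|\le2h. \tag{14}
$$
If this word has a nonblank letter, we also have
$$
\|u_t(-\tau)-u'_{t'}(-\tau)\|\le(4K+2)h\qquad(0\le\tau\le\min\{t,t',k\}). \tag{15}
$$
If the word is entirely blank, then $t,t'<h$. Under the initialization (4), we then have $q_k(u(0))=q_k(u'(0))$, so (15) holds in this case too. Inequalities (14) and (15) imply $d(u_t,u'_{t'})\le\varepsilon_k$, where
$$
\varepsilon_k=(4K+2)h_k+Dw(k)+\sup_{s\ge0}\bigl(\theta(s+2h_k)-\theta(s)\bigr)+\theta(\infty)-\theta(k).
$$
Since $\theta$ is uniformly continuous, $\varepsilon_k\to0$.

Let $(v,v')$ be an inseparable pair. By Lemma 1, there are sequences of inputs tending to $v$ and $v'$ whose outputs have a common limit. By Lemma 2(b), the corresponding points of $\Omega$ have a common limit $\omega$. For each $k$, a positive coordinate of $g_k$ at $\omega$ is eventually positive along both sequences, so the preceding estimates apply.

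Under the initialization (4), we obtain $d(v,v')\le\varepsilon_k$ for all $k$, and hence $v=v'$. Theorem 1 gives universality in $\mathcal F^*$.

With a constant initial state, for each $k$ either $d(v,v')\le\varepsilon_k$ or both lengths are at most $h_k$. Hence $v=v'$, or both inputs have length zero. The right-hand side of (6) then vanishes for every $f^*\in\mathcal F_0^*$, which gives universality in $\mathcal F_0^*$.

*Proof of (c):* The two solutions have the same phase. The vector $g_k(t)$ involves only letters attached to times in $[t-k-1,t]$. It is therefore the same for both solutions if $k\le t-t_0-1$. By Lemma 2(a),
$$
\|x(t)-x'(t)\|\le\sum_{k\ge1,\ k>t-t_0-1}2^{-k}\le4\cdot2^{-(t-t_0)}.\qquad\square
$$

### 4.2. Obstruction in Dimension Two

Part (a) of Theorem 3 will follow from the triod theorem. Part (b) needs a different argument, because a reservoir of finite resolution may let the trajectories of similar inputs cross or merge. The next lemma shows that some forbidden crossing must nevertheless occur.

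Call a pair $(i,j)\in\{0,\dots,6\}^2$ an *arrow* if $j-i\equiv1$, $2$, or $3\pmod7$. Three arrows leave each $i$, and the reverse of an arrow is never an arrow.

**Lemma 4.** *Let $P_0,\dots,P_6$ be nonempty finite subsets of the plane. For each arrow $(i,j)$ and each $y\in P_i$, let a polygonal path from $y$ to a point of $P_j$ be given, and say that it has type $(i,j)$. Divide it into three consecutive subpaths: an end of color $i$, a middle, and an end of color $j$. Then two ends of different colors meet, or some middle meets a path of a different type.*

**Proof of Lemma 4.** Suppose that neither happens. Subdivide the union of the paths into a finite plane graph in which every end and every middle is a walk.

Give each vertex on an end the color of that end. Then repeatedly give an uncolored vertex the color of an already colored neighbor, until all vertices are colored. Each end of color $i$ contains a point of $P_i$. Hence every connected component of the subgraph induced by the vertices of color $i$ contains a point of $P_i$.

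We claim that a path of type $(i,j)$ carries only the colors $i$ and $j$. Let $M$ be the union of the middles of that type. An initially colored vertex of $M$ lies on an end of a path of type $(i,j)$, so it has color $i$ or $j$. Any other vertex of $M$ lies on no end and on no path of another type, so all its neighbors belong to $M$. The claim follows by induction along the coloring procedure.

Take a component of color $i$, a point $y\in P_i$ in it, and an arrow $(i,j)$. The path of type $(i,j)$ from $y$ must leave the component. By the claim, its first vertex outside the component has color $j$. Thus the component is adjacent to a component of color $j$.

Contract each component to a vertex, and remove loops and repeated edges. The result is a simple planar graph, say with $N$ vertices. Each vertex supplies one edge for each of the three arrows leaving its color. No edge is counted twice, since reversed arrows are not arrows. The graph thus has at least $3N$ edges, whereas Euler's formula allows fewer than $3N$. $\square$

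**Proof of Theorem 3.** We may assume $m=2$. Parametrize a diameter of $A$ affinely by $a(\beta)$, $\beta\in[0,1]$, so that $\|a(\beta)-a(\beta')\|=D|\beta-\beta'|$. Put $T=D/K$.

*Proof of (a):* A simple triod is a union of three arcs that share one endpoint and are otherwise disjoint. Moore's theorem [16] states that every family of pairwise disjoint simple triods in the plane is countable.

For $\beta\in[1/4,3/4]$ and $\nu\in\{-1,0,1\}$, consider the signal in $U$ given by
$$
u^{\beta,\nu}(t)=a\Bigl(\beta+\nu\min\bigl\{\max\{t-1,0\}/T,\ 1/4\bigr\}\Bigr).
$$
The histories $u_t^{\beta,\nu}$ with $1\le t\le1+T/4$ are all distinct, except that the three choices of $\nu$ coincide at $t=1$. If $f$ were injective on these histories, each $\beta$ would give a simple triod. These uncountably many triods would be pairwise disjoint, which is impossible.

*Proof of (b):* We first define $\kappa$. For an arrow $(i,j)$, let $b_{ij}:\mathbb R\to[0,1]$ equal $i/6$ on $(-\infty,0]$, equal $j/6$ on $[1,\infty)$, and be affine in between. This function is $1$-Lipschitz. Consider its windows
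$$
\Psi_{ij}(s)=b_{ij}(s+\cdot)|_{[-1,0]}\qquad(0\le s\le2)
$$
in the supremum norm. Call $[0,1/18]$ the end of color $i$, call $[35/18,2]$ the end of color $j$, and call $[1/18,35/18]$ the middle.

A window on an end of color $i$ is within $1/18$ of the constant $i/6$. Windows on ends of different colors are therefore at least $1/18$ apart.

For $0<s<2$, the window has nonzero slope exactly on $(-s,1-s)\cap(-1,0)$. This interval determines $s$, and the affine piece then determines $i$ and $j$. The windows at $s=0$ and $s=2$ are constant. Hence the compact set of middle windows of one type is disjoint from the compact set of all windows of any other type. Choose $\kappa\in(0,1/18]$ no larger than any of the finitely many distances between such sets.

Put $c=\kappa Dw(T)$, and suppose that $\rho_\infty(f)<c$. Then there are $\eta>0$ and $t_0\ge T$ such that
$$
\lambda(v),\lambda(v')\ge t_0,\quad\|f(v)-f(v')\|\le\eta\quad\Longrightarrow\quad d(v,v')<c. \tag{16}
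$$
Otherwise, let $\eta\to0$ and $t_0\to\infty$. Compactness and the boundedness of $f$ would give an inseparable pair in $V\times V$ at distance at least $c$.

Let $V_i$ be the set of inputs in $V^{\rm res}$ that have length at least $t_0$ and equal $a(i/6)$ on $[-T,0]$. Since $f$ is bounded, there is a finite set $P_i\subset f(V_i)$ such that every point of $f(V_i)$ is within $\eta/4$ of $P_i$.

For $y\in P_i$ and an arrow $(i,j)$, choose $v\in V_i$ with $f(v)=y$. Continue $v$ by the $K$-Lipschitz signal $t\mapsto a(b_{ij}(t/T))$, and let $v_s$ be the history after the additional time $sT$. Then
$$
v_s(T\tau)=a\bigl(b_{ij}(s+\tau)\bigr)\qquad(-1\le\tau\le0,\ 0\le s\le2), \tag{17}
$$
and $v_2\in V_j$. The curve $s\mapsto f(v_s)$ is continuous, starts at $y$, and ends within $\eta/4$ of $P_j$. We can therefore approximate it, uniformly within $\eta/2$, by a piecewise affine path on $[0,2]$ from $y$ to a point of $P_j$.

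Divide these paths at $s=1/18$ and $s=35/18$, and apply Lemma 4. The resulting meeting point gives two histories whose outputs differ by at most $\eta$ and whose windows differ by at least $\kappa$. By (1) and (17), their distance is at least $\kappa Dw(T)=c$. This contradicts (16). $\square$

## 5. Resolution Limit of Continuous Reservoir

The vector field in Theorem 2 is discontinuous. We now measure what is lost when continuity is required. For a nonempty finite set $S\subset\mathbb R_+$, define
$$
R(S)=\sup_{s\ge0}w(s)\min\{D,\ 2K\operatorname{dist}(s,S)\},\qquad R_m=\inf_{1\le|S|\le m}R(S). \tag{18}
$$

**Theorem 4.** *Let $f:V^{\rm res}\to\mathbb R^m$ be bounded or unbounded.*

*(a) Suppose that the restriction of $f$ to the inputs of each fixed length is continuous. Then, for all $T>0$,*
$$
\rho_\infty(f)\ge R_m\ge w(T)\min\Bigl\{D,\frac{KT}{m+1}\Bigr\}. \tag{19}
$$

*(b) If $n=1$, the infimum of $\rho_\infty$ over all continuous reservoirs with $m$ outputs is exactly $R_m$. It is approached by the delay lines $f_S(v)=\bigl(v(-\min\{s,\lambda(v)\})\bigr)_{s\in S}$ with $|S|\le m$.*

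*(c) Suppose that $f$ is continuous on $N_\delta(v)$, where $v\in V^{\rm res}$ has length $t$. If $T>0$ and $\theta(t+T)-\theta(t)<\delta$, then*
$$
\rho(f)\ge\frac12\,w(t+T)\min\Bigl\{D,\frac{KT}{m+1}\Bigr\}. \tag{20}
$$

A universal reservoir has $\rho(f)=0$ by Theorem 1. Part (c) therefore implies that its discontinuities are dense. This is Theorem 3 of [10] without the boundedness assumption.

Part (a) covers every well-posed system with continuous $\phi$ and $\xi$. Indeed, if continuous right-hand sides converge locally uniformly and the initial values converge, then the solutions converge on any compact interval where the limit problem has a unique solution ([20], Chapter II, Theorem 3.2). Thus, for scalar inputs, no smooth chaotic system has a better long-run resolution than the optimum over delay lines with the same number of outputs.

**Lemma 5.** *Let $0<r<R_m$. For each $s\ge0$ with $Dw(s)>r$, let $J(s)$ be the closed interval with center $s$ and radius $r/(2Kw(s))$. Then some $m+1$ of these intervals are pairwise disjoint.*

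**Proof of Lemma 5.** Suppose that a set $S$ of at most $m$ points meets every $J(s)$. Replacing negative points by $0$ preserves this property. Then (18) gives $R(S)\le r$, a contradiction.

Since $w$ tends to zero and the radii are less than $D/(2K)$, all the intervals lie in one compact interval. The $m$-tuples in that interval that meet a given $J(s)$ form a closed set. By compactness, some finite subfamily cannot be met by $m$ points.

Apply the usual greedy argument to this subfamily: select an interval with the smallest right endpoint, discard all intervals containing that endpoint, and repeat. The selected intervals are disjoint, and their right endpoints meet the whole subfamily. At least $m+1$ intervals are therefore selected. $\square$

**Proof of Theorem 4.** Let $\Sigma$ be the boundary of the cube $[-1,1]^{m+1}$. By the Borsuk–Ulam theorem, every continuous map $\Sigma\to\mathbb R^m$ takes the same value at some pair $\beta,-\beta$.

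*Proof of (a):* Take $0<r<R_m$ and disjoint intervals $J(s_0),\dots,J(s_m)$ from Lemma 5. With $a(\cdot)$ parametrizing a diameter as before, put
$$
\psi_i(s)=\max\Bigl\{\frac{r}{2w(s_i)}-K|s-s_i|,\ 0\Bigr\},\qquad
v_\beta(-s)=a\Bigl(\frac12+\frac1D\sum_{i=0}^m\beta_i\psi_i(s)\Bigr).
$$
The functions $\psi_i$ have disjoint supports and heights below $D/2$, so $v_\beta\in V$ for $\beta\in\Sigma$. Some $|\beta_i|$ equals $1$, and evaluation at $s_i$ gives $d(v_\beta,v_{-\beta})\ge r$.

For each $t\in\mathbb N$, there is $\beta^{(t)}\in\Sigma$ such that the restrictions of $v_{\beta^{(t)}}$ and $v_{-\beta^{(t)}}$ to $[-t,0]$ have the same output. These restrictions form an inseparable pair. Along a subsequence, $\beta^{(t)}$ converges to some $\beta$, and the pairs converge to $(v_\beta,v_{-\beta})$. Since $I(f)$ is closed, $\rho_\infty(f)\ge r$. This proves the first inequality of (19).

For the second, divide $[0,T]$ into $m+1$ equal intervals. If $|S|\le m$, one of them has no point of $S$ in its interior. Evaluating (18) at its midpoint gives the bound.

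*Proof of (b):* The formula for $f_S$ defines a continuous map on $V^{\rm res}\cup V$. An inseparable pair $v_1,v_2\in V$ therefore agrees at $-s$ for every $s\in S$. The difference $v_1-v_2$ is $2K$-Lipschitz and bounded by $D$, so $d(v_1,v_2)\le R(S)$. Hence $\rho_\infty(f_S)\le R(S)$. Adding zero outputs if $|S|<m$ and using (a) proves the claim.

*Proof of (c):* Put $H=\frac12\min\{D,KT/(m+1)\}$. Let $s_0,\dots,s_m$ be the midpoints of $m+1$ equal subintervals of $[t,t+T]$, and now let $\psi_i(s)=\max\{H-K|s-s_i|,0\}$. Some point of $A$ is at distance at least $D/2$ from $v(-t)$. Let $e$ be the unit vector pointing from $v(-t)$ toward it. For $\beta\in\Sigma$, extend $v$ into the past by
$$
v_\beta(-s)=v(-t)+e\sum_{i=0}^m\frac{1+\beta_i}{2}\,\psi_i(s)\qquad(t\le s\le t+T).
$$
These extensions are $K$-Lipschitz and take values in $A$. They lie in $N_\delta(v)$, because $d(v,v_\beta)=\theta(t+T)-\theta(t)$. Thus $f(v_\beta)=f(v_{-\beta})$ for some $\beta\in\Sigma$, and $\rho(f)\ge d(v_\beta,v_{-\beta})\ge w(t+T)H$. $\square$

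## 6. Conclusions

The equivalence between universality and neighborhood separation is the zero-error case of an exact formula. With continuous readouts, a reservoir of resolution $\rho$ has worst-case error exactly $\rho/2$ over $1$-Lipschitz targets.

State-space systems attain zero error precisely in dimension three and above. Three dimensions suffice even with smooth trajectories and exponential forgetting of the input. What universality requires is discontinuous dependence on the input, which chaos in a smooth system does not provide.

The optimal constant in the planar bound remains open, as does the exact optimum for continuous reservoirs with vector inputs. Our construction also stores information at arbitrarily small spatial scales, so it would be useful to know the best resolution at a prescribed noise level.

## References

1. Jaeger, H. *The "Echo State" Approach to Analysing and Training Recurrent Neural Networks*; GMD Report 148; German National Research Center for Information Technology: Bonn, Germany, 2001.
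2. Maass, W.; Natschläger, T.; Markram, H. Real-time computing without stable states: A new framework for neural computation based on perturbations. *Neural Comput.* **2002**, *14*, 2531–2560.
3. Tanaka, G.; et al. Recent advances in physical reservoir computing: A review. *Neural Netw.* **2019**, *115*, 100–123.
4. Boyd, S.; Chua, L.O. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.* **1985**, *32*, 1150–1161.
5. Grigoryeva, L.; Ortega, J.-P. Echo state networks are universal. *Neural Netw.* **2018**, *108*, 495–508.
6. Álvarez-López, A.; Ortega, J.-P.; Rossmannek, F. Echo states, synchronization, and universality for continuous-time recurrent neural networks. *arXiv* **2026**, arXiv:2612.30242.
7. Ehlers, P.J.; Nguyen, P.H.; Sinha, K.; Daigle, N.; Sawyer, T.W.; Nurdin, H.I.; Soh, D. A single atom in front of a mirror is a universal reservoir computer. *arXiv* **2026**, arXiv:2608.10382.
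8. Sugiura, S.; Ariizumi, R.; Asai, T.; Azuma, S. Nonessentiality of reservoir's fading memory for universality of reservoir computing. *IEEE Trans. Neural Netw. Learn. Syst.* **2024**, *35*, 16801–16815.
9. Sugiura, S.; Ariizumi, R.; Asai, T.; Azuma, S. Existence of reservoir with finite-dimensional output for universal reservoir computing. *Sci. Rep.* **2024**, *14*, 8448.
10. Sugiura, S.; Ariizumi, R.; Asai, T.; Azuma, S. Necessary and sufficient reservoir condition for universal reservoir computing. *Mathematics* **2025**, *13*, 3440.
11. Roig, A.; Muñoz, M.A.; Morales, G.B. Driven criticality links universal computation and optimal representations. *arXiv* **2026**, arXiv:2607.21232.
12. Semadeni, Z. *Banach Spaces of Continuous Functions*; PWN: Warsaw, Poland, 1971.
13. Moore, C. Unpredictability and undecidability in dynamical systems. *Phys. Rev. Lett.* **1990**, *64*, 2354–2357.
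14. Engelking, R. *Dimension Theory*; North-Holland: Amsterdam, The Netherlands, 1978.
15. Sauer, T.; Yorke, J.A.; Casdagli, M. Embedology. *J. Stat. Phys.* **1991**, *65*, 579–616.
16. Moore, R.L. Concerning triods in the plane and the junction points of plane continua. *Proc. Natl. Acad. Sci. USA* **1928**, *14*, 85–88.
17. Book, R.V.; Chandra, A.K. Inherently nonplanar automata. *Acta Inform.* **1976**, *6*, 89–94.
18. Bonfante, G.; Deloup, F. The genus of regular languages. *arXiv* **2013**, arXiv:1301.4981.
19. DeVore, R.A.; Howard, R.; Micchelli, C. Optimal nonlinear approximation. *Manuscripta Math.* **1989**, *63*, 469–478.
20. Hartman, P. *Ordinary Differential Equations*; Wiley: New York, NY, USA, 1964.
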